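# Estimating All Leibniz Surface Terms in a Single Run at Typical Parameter Values

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When parameters move the support of the input, the push-out Leibniz formula adds a surface integral to the likelihood ratio estimator. On an $n$-dimensional rectangle, this integral takes $2n$ further evaluations of the performance. We determine when that cost can be avoided. The $n\ge2$ inputs are i.i.d., each is shifted by its own parameter, and their density is positive with bounded logarithmic derivative on a closed interval or half-line. The performance is any bounded measurable function. Errors are averaged over a logistic perturbation of the parameter vector, of fixed small scale and arbitrary center. For each $L\ge1$, we construct a gradient estimator that uses one evaluation, has variance $O(L^2\log^2n)$ in every direction, and has root mean square bias $O(2^{-L}\log n)$. When the center is known, we prove that the minimax number of evaluations needed for a small Euclidean error $\varepsilon$ has order $n\varepsilon^{-2}\min\{n,\log^2(1/\varepsilon)\}$. Unbiased estimators need order $n^2\varepsilon^{-2}$. The construction also applies to a class of sequentially dependent inputs and to general smooth changes of variables.

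## 1 INTRODUCTION

Let $X=(X_1,\dots,X_n)$ have i.i.d. components with density $f$, and let $\varphi:\mathbb R^n\to[-1,1]$ be a Borel function that is available only through evaluation. Each evaluation counts as one simulation run. The quantity of interest is the gradient of
$$F(\theta)=\mathbb E\,\varphi(X+\theta),\qquad\theta\in\mathbb R^n .$$
If $f$ is standard normal, the push-out likelihood ratio (LR) method (Glynn 1987; Rubinstein 1992) gives the unbiased estimator $\varphi(X+\theta)X$. One run yields the whole gradient, with variance at most one in every direction.

The situation changes if $f$ is supported on $[0,b]$ and does not vanish at the endpoints, because the support of $X+\theta$ then moves. The push-out Leibniz formula of Ren and Fu (2025), which contains the generalized LR (GLR) estimators of Peng et al. (2018, 2020), reads
$$\partial_iF(\theta)=-\mathbb E\Big[\varphi(X+\theta)\frac{f'(X_i)}{f(X_i)}\Big]+f(b)\,\mathbb E[\varphi(X+\theta)\mid X_i=b]-f(0)\,\mathbb E[\varphi(X+\theta)\mid X_i=0].\tag{1}$$
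It holds for almost every (a.e.) $\theta$, and the middle term is absent if $b=\infty$. The surface terms can share random numbers, but each of the $2n$ faces needs its own evaluation of $\varphi$. Sampling one face at random moves the factor $n$ into the variance. The same factor is the standard objection to weak derivative estimators (Pflug 1996; Mohamed et al. 2020). Is it intrinsic?

It is tempting to put many inputs on the boundary in the same run. A toy example shows what goes wrong. Take standard exponential inputs and $\varphi(y)=\mathbf 1\{\sum_jy_j\le n\}$. Then $\partial_iF=-\gamma_n(x)$, where $\gamma_n$ is the Gamma$(n,1)$ density and $x=n-\sum_j\theta_j$. If each of the other inputs is set to zero with probability $\tau$, the right side of (1) becomes
$$-\mathbb E\,\gamma_{n-B}(x),\qquad B\sim\text{Binomial}(n-1,\tau).$$
For $x=n+O(\sqrt n)$ and fixed $\tau$, this is exponentially small in $n$, whereas the true derivative has order $n^{-1/2}$.

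Two modifications repair the idea. First, we compensate for the mass placed on the boundary, so that the input law is almost unchanged after averaging over nearby values of $\theta$. The mean of the estimator is then an analytic function of $\tau$, bounded in mean square on a disk whose radius does not depend on $n$. Second, we extrapolate to $\tau=0$ by drawing $\tau$ at random.

This approach is optimal. Suppose the squared Euclidean error is averaged over a known product logistic law for $\theta$, of small scale $\sigma$. Under the conditions on $f$ in Section 2, and for $n\ge2$, the minimax error with $N$ runs has order
$$\frac n{n+N}\,\min\Big\{n,\ \frac1\sigma\Big(1+\frac{\log(1+N/n)}{\log(1/\sigma)}\Big)^2\Big\},\tag{2}$$
uniformly in $n$, $N$ and $\sigma$. The first factor is the rate achievable with normal inputs, and the second is the price of the moving support. The price is $n$ if we insist on exact unbiasedness or on the worst parameter value. Otherwise, for fixed $\sigma$, it is at most a squared logarithm of the accuracy. The target is always the gradient of $F$ itself at the realized $\theta$. We average the error and do not smooth the objective.

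Earlier ways of avoiding additional runs need more structure. Peng et al. (2018) assume that the density vanishes on the boundary. Jie and Fu (2022) reweight weak derivatives by importance sampling from the nominal law, which gives no mass to a face. The single-run estimator of Ren, Fu, and L'Ecuyer (2025) and the boundary correction of Lakshtanov (2026) use a description of the discontinuities. Lee et al. (2018) and Arya et al. (2022) select one boundary or one alternative path at random.

Several of our ingredients come from other fields. Perturbing many coordinates at once follows Spall (1992), and the error criterion is that of smoothed analysis (Spielman and Teng 2004). Cortez et al. (2022) extrapolate in a sampling probability in network experiments. Extremal problems for analytic functions play a similar role in population recovery (Moitra and Saks 2013; Polyanskiy et al. 2017). Our dimension-free estimate is a complex version of the tensorization of maximal correlation (Witsenhausen 1975), and was suggested by the Fourier bounds of Bourgain (1986).

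Section 2 constructs the estimator and applies it to rectangles and to general changes of variables. Section 3 establishes (2). Section 4 returns to the toy example, and Section 5 concludes. The main proofs are in the Appendix.

## 2 SAMPLING THE SURFACE TERMS SIMULTANEOUSLY

We write $Pu=\int u\,dP$ and take all functions and kernels to be Borel measurable. Consider $F(\theta)=\mathbb E\,\varphi(Y)$ with $|\varphi|\le1$, where:

- $Y_1,\dots,Y_n$ are generated in order. The conditional law $P_i$ of $Y_i$ may depend on the history $Y_1,\dots,Y_{i-1}$ and on $\theta_i\in\mathbb R$, but on no other parameter.
- $Q_i$ is a second probability kernel with the same arguments, called the *probing kernel*.
- $\mu=\mu_1\otimes\dots\otimes\mu_n$ is an absolutely continuous law for $\theta$. The kernels $\bar P_i$ and $\bar Q_i$ are the averages of $P_i$ and $Q_i$ over $\theta_i\sim\mu_i$, with the history held fixed.

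We assume that there are constants $V<\infty$ and $0<\rho\le1/12$ such that the following hold for every $i$, every history, and every bounded function $u$ of $y_i$.

- **(A1)** The map $\theta_i\mapsto P_iu$ is absolutely continuous, with a.e. derivative $P_i'u:=Q_i(w_iu)$. The weight $w_i$ does not depend on $u$, and $Q_iw_i=0$ and $Q_iw_i^2\le V$ for all $\theta_i$.
- **(A2)** $|\bar Q_i-\bar P_i|\le(\rho/n)\bar P_i$ as measures.
- **(A3)** $\operatorname{Var}_{\mu_i}(P_iu)$ and $\operatorname{Var}_{\mu_i}(Q_iu)$ are at most $\rho^2\operatorname{Var}_{\bar P_i}(u)$.

The LR method corresponds to $Q_i=P_i$ in (A1). With a moving support, $Q_i$ must instead put mass on the boundary. Condition (A2) says that this mass is nearly invisible without knowledge of $\theta_i$. Condition (A3) says that one input reveals little about $\theta_i$.

The extrapolation uses the following random pair. Fix an integer $L\ge1$ and let $\omega_j=(2j-1)\pi/(4L)$ for $j=1,\dots,4L$. Draw $j$ with probability $p_j=(4L\sin(\omega_j/2))^{-2}$, and set
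$$\tau=\tfrac12\sin^2\omega_j,\qquad A=(-1)^{j+1}\,2L\sin\omega_j.$$

**Lemma 1** The $p_j$ sum to one, $0<\tau\le1/2$, and $A^2=8L^2\tau$. Moreover, $\mathbb EA=1$, $\mathbb E[A\tau^d]=0$ for $1\le d<L$, and $|\mathbb E[A\tau^d]|\le2^{-d}$ for all $d\ge1$.

One run of the estimator has three steps.

1. Draw $(\tau,A)$, and then independent Bernoulli$(\tau)$ variables $\xi_1,\dots,\xi_n$.
2. For $i=1,\dots,n$, draw $Y_i$ from $Q_i$ if $\xi_i=1$, and from $P_i$ otherwise.
3. Evaluate $\varphi$ once and return the vector $G$ with components
$$G_i=\frac A\tau\,\varphi(Y)\,\xi_i\,w_i(Y_i).\tag{3}$$

We write $\mathbb E_\theta$ for expectation over the simulation at a fixed $\theta$.

**Theorem 1** Under (A1)–(A3), $\mathbb E_\theta\langle v,G\rangle^2\le8L^2V|v|^2$ for all $\theta,v\in\mathbb R^n$, and
$$\int|\mathbb E_\theta G-\nabla F(\theta)|^2\,d\mu\le128\,V(6\rho)^{2L},\qquad\int|\nabla F|^2\,d\mu\le32\,V .$$

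See the Appendix for the proof. The bias is measured in the Euclidean norm of the whole gradient, and the numerical constants do not depend on $n$.

### Rectangle support

We now return to $Y=X+\theta$, under the following conditions.

- The density $f$ is supported on $I=[0,b]$ or $I=[0,\infty)$. It is positive and continuously differentiable on $I$, and $f'/f$ is bounded. We write $\partial I$ for the set of finite endpoints.
- Each $\mu_i$ is logistic with an arbitrary center $\theta_i^0$ and scale $\sigma$. Its density is $\ell(t)=(4\sigma)^{-1}\operatorname{sech}^2\big((t-\theta_i^0)/(2\sigma)\big)$.

Uniform and exponential densities qualify, as do normal densities truncated to a bounded interval. From here on, $c$, $C$, $c_0$ and $\sigma_0$ are positive constants that depend only on $f$. The values of $c$ and $C$ may change from line to line.

We give two probing kernels. For the first, let $r=\lceil\log_2(n+1)\rceil$, and let $\mathrm{Leg}_j$ be the Legendre polynomials. For $a\in\partial I$, define
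$$k_a(x)=\frac2\sigma\sum_{j=0}^{r-1}(2j+1)\,\mathrm{Leg}_j\Big(1-\frac{4|x-a|}\sigma\Big)\,\mathbf 1\{x\in I,\ |x-a|\le\sigma/2\}.$$
By orthogonality, $\int k_aq\,dx=q(a)$ for every polynomial $q$ of degree less than $r$. Also, $|k_a|\le2r^2/\sigma$. Let $Q_i$ be the translate by $\theta_i$ of
$$f(x)\,dx+\alpha\sum_{a\in\partial I}\big(\delta_a-k_a(x)\,dx\big),\qquad\alpha=c_0\sigma/r^2.\tag{4}$$
This law has atoms on the boundary, but its moments of order less than $r$ agree with those of $f$ whenever they are finite. It stays inside $I$ and does not involve the center $\theta^0$.

The second kernel uses the center and avoids the factor $r^2$. With $\bar p$ denoting the density of $\bar P_i$, it is
$$Q_i=\tfrac12P_i+\alpha\sum_{a\in\partial I}\delta_{\theta_i+a}+\Big(\tfrac12\bar p(y)-\alpha\sum_{a\in\partial I}\ell(y-a)\Big)dy,\qquad\alpha=c_0\sigma.\tag{5}$$

**Proposition 1** There are $c_0$ and $\sigma_0$ such that, for $0<\sigma\le\sigma_0$, both (4) and (5) define probability kernels satisfying (A1)–(A3). For (4), one can take $V=Cr^2/\sigma$ and $\rho=1/12$. For (5), one can take $V=C/\sigma$ and $\rho=\sigma^{1/4}/6$.

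Theorem 1 and Proposition 1 together give the following.

**Theorem 2** Let $f$ be as above and $0<\sigma\le\sigma_0$. At every $\theta$, the single-run estimator (3) with kernel (4) has variance at most $C\sigma^{-1}L^2\log^2(n+1)$ in every unit direction. For every Borel $\varphi$ with $|\varphi|\le1$ and every center $\theta^0$,
$$\int|\mathbb E_\theta G-\nabla F(\theta)|^2\,d\mu\le C\sigma^{-1}\log^2(n+1)\,4^{-L}.$$

By Markov's inequality, the parameter values at which the bias exceeds a given tolerance have $\mu$-probability exponentially small in $L$, wherever $\mu$ is centered.

Theorem 1 also covers feedback models $Y_i=m_i+\eta_i\theta_i+X_i$, where $m_i$ and $\eta_i\in[-1,1]$ are functions of the history. Given the history, the location is logistic with scale $|\eta_i|\sigma$, and the weight gains a factor $\eta_i$. Proposition 1 therefore applies with the same $V$ and $\rho$. When $\eta_i=0$, take $Q_i=P_i$ and $w_i=0$.

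### General changes of variables

Let $I=[0,b]$, and consider the performance $\varphi(g(X+\theta,t))$. Here $t$ is a scalar structural parameter, and $\theta$ only specifies the position of the rectangle. Assume that $g$ is twice continuously differentiable and that each $g(\cdot,t)$ is a diffeomorphism of $\mathbb R^n$. Put $\psi=\varphi(g(\cdot,t))$ and $s=J_g^{-1}\partial_tg$, where $J_g$ is the Jacobian matrix. The right side of the push-out Leibniz formula is
$$D(\theta,t)=\sum_{i=1}^n\Big(\prod_{j\ne i}P_j\Big)\big[P_i'(\psi s_i)-P_i(\psi\,\partial_is_i)\big].\tag{6}$$
Ren and Fu (2025) show that $D=\partial_t\,\mathbb E\,\varphi(g(X+\theta,t))$ for smooth $\varphi$. Integrated over a compact interval of $t$, this is an identity between two finite measures acting on $\varphi$. Hence it holds for every bounded Borel $\varphi$, every $\theta$, and a.e. $t$.

Draw $(\tau,A,\xi,Y)$ as before, using kernel (4), and return
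$$\widetilde G=A\,\psi(Y)\sum_{i=1}^n\chi_i,\qquad\chi_i=\frac{\xi_i}\tau\,w_i(Y_i)\,s_i(Y)-\frac{1-\xi_i}{1-\tau}\,\partial_is_i(Y).$$

**Theorem 3** In this setting, fix $t$ and $0<\sigma\le\sigma_0$, and suppose that
$$\mathcal E=\int\mathbb E\Big[|s(X+\theta)|^2+\sum_{i,j}\big(\partial_js_i(X+\theta)\big)^2\Big]d\mu<\infty .$$
Then
$$\int\mathbb E_\theta\widetilde G^2\,d\mu\le C\sigma^{-2}L^2\log^2(n+1)\,\mathcal E,\qquad\int(\mathbb E_\theta\widetilde G-D)^2\,d\mu\le C\sigma^{-1}n\,4^{-L}\,\mathcal E .$$

For standard normal inputs, the analogue of $\mathcal E$ is the usual bound on the second moment of the GLR weight. For fixed $\sigma$, a typically positioned rectangle thus admits the same bound up to logarithmic factors, with one run.

## 3 THE MINIMAX NUMBER OF SIMULATIONS

We keep the model $F(\theta)=\mathbb E\,\varphi(X+\theta)$, with $f$ and $\mu$ as in the subsection on rectangle support. An *$N$-run estimator* $\widehat G$ knows $f$, $\mu$ and $\theta$. It evaluates $\varphi$ at no more than $N$ points, which it may choose randomly and adaptively anywhere in $\mathbb R^n$. This class includes finite differences with common random numbers, weak derivatives, and all estimators of (1) based on evaluations. Define
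$$R(n,N,\sigma)=\inf_{\widehat G}\ \sup_{|\varphi|\le1}\int\mathbb E_\theta|\widehat G-\nabla F(\theta)|^2\,d\mu,\qquad\Lambda=1+\frac{\log(1+N/n)}{\log(1/\sigma)} .$$

**Theorem 4** There are $c,C,\sigma_0>0$, depending only on $f$, such that for all $n\ge2$, $N\ge1$ and $0<\sigma\le\sigma_0$,
$$c\,\frac n{n+N}\min\Big\{n,\frac{\Lambda^2}\sigma\Big\}\le R(n,N,\sigma)\le C\,\frac n{n+N}\min\Big\{n,\frac{\Lambda^2}\sigma\Big\}.$$

See the Appendix for the proof. The lower bound uses a random performance in which every small set of faces has its own interaction. A run on few faces informs few coordinates, while a run on many faces confounds them with their interactions.

**Corollary 1** Under the conditions of Theorem 4:

(a) For fixed $\sigma$ and $\varepsilon\le\varepsilon_0(f,\sigma)$, the least $N$ with $R\le\varepsilon^2$ has order $n\varepsilon^{-2}\min\{n,\log^2(1/\varepsilon)\}$, with constants depending on $f$ and $\sigma$.

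(b) If an $N$-run estimator is unbiased at a.e. $\theta$ for every $\varphi$, then its $\mu$-averaged total variance is at least $cn^2/N$ for some $\varphi$.

(c) If an $N$-run estimator has mean square error at most $\varepsilon^2$ at a.e. $\theta$ for every $\varphi$, then $n+N\ge cn^2/\varepsilon^2$.

For (a), put $x=1+N/n$, so that $R$ has order $x^{-1}\min\{n,(1+\log x)^2\}$, and solve for $x$. For (b), apply Theorem 4 to the average of $m$ independent copies and let $m\to\infty$, so that $\Lambda\to\infty$. For (c), take $\sigma=\min\{\sigma_0,1/n\}$.

By (b), the additional simulations in (1) are optimal in order among unbiased estimators. By (b) and (c), the improvement in (a) needs both a small bias and an average over $\theta$.

## 4 EXAMPLE

For the exponential inputs of Section 1, formula (1) gives $P_i'u=P_iu-u(\theta_i)$. The probing law (4) has an atom $\alpha$ at zero and density $e^{-x}-\alpha k_0(x)$ for $x>0$. Its weight is
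$$w_i(\theta_i+x)=\begin{cases}-1/\alpha,&x=0,\\ \big(1-\alpha e^xk_0(x)\big)^{-1},&x>0.\end{cases}$$
The uncompensated scheme failed because it lowered the mean of $\sum_jY_j$ by about $\tau n$, far more than its standard deviation. Under (4), the first $r-1$ moments of that sum are unchanged for every $\tau$.

The table compares the guarantees for an arbitrary $|\varphi|\le1$ and fixed $\sigma$.

| Estimator | Runs | Variance per coordinate | Root mean square bias under $\mu$ |
|---|---|---|---|
| (1), all faces | $n+1$ | $O(1)$ | $0$ |
| (1), one random coordinate | $1$ | $O(n)$ | $0$ |
| (3) with kernel (4) | $1$ | $O(L^2\log^2n)$ | $O(2^{-L}\log n)$ |
| (3) with kernel (5) | $1$ | $O(L^2)$ | $O(\sigma^{L/4})$ |

These are proved bounds, and we report no numerical experiments. The constants have not been optimized, so the gain should be expected only for large $n$.

## 5 CONCLUSION

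For the rectangle model of Section 2, the Leibniz surface terms cost a factor $n$ if the estimator must be unbiased or accurate at the worst parameter value. Averaged over a known logistic perturbation of fixed small scale, the optimal factor is $\min\{n,\log^2(1/\varepsilon)\}$. The logarithmic bound is attained by placing many inputs on the boundary in one run.

We do not know whether the extra factor $\log^2n$ is necessary when the center of the perturbation is unknown. Our proofs also rely on a product or sequential structure. Whether a similar result holds for the uniform law on an arbitrary convex body remains open.

## APPENDIX

### Proof of Lemma 1

The interpolation formula of Riesz (1914) states that every trigonometric polynomial $S$ of degree at most $2L$ satisfies
$$S'(0)=2L\sum_{j=1}^{4L}(-1)^{j+1}p_jS(\omega_j).$$
Taking $S(\omega)=\sin2L\omega$ gives $\sum_jp_j=1$. Taking $S(\omega)=2^{-d}\sin^{2d+1}\omega$ gives $\mathbb E[A\tau^d]=\mathbf 1\{d=0\}$ for $0\le d<L$. Next,
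$$\sum_jp_j\sin^2\omega_j=\frac1{4L^2}\sum_j\cos^2(\omega_j/2)=\frac1{2L}.$$
For $d\ge1$ we have $|A|\tau^d\le2^{-d}\,2L\sin^2\omega_j$, so $|\mathbb E[A\tau^d]|\le2^{-d}$. The remaining claims follow from the definitions, since no $\omega_j$ is a multiple of $\pi$. $\square$

### Proof of Theorem 1

**Second moment.** Given $(\tau,A)$, the variables $\xi_iw_i(Y_i)$ are martingale differences with second moments at most $\tau V$. Since $|\varphi|\le1$,
$$\mathbb E_\theta\langle v,G\rangle^2\le\mathbb E[A^2/\tau]\,V|v|^2=8L^2V|v|^2 .$$

**The mean.** For complex $z$, put $P_i^z=(1-z)P_i+zQ_i$ and
$$\beta_i(z)=P_1^z\cdots P_{i-1}^z\,P_i'\,P_{i+1}^z\cdots P_n^z\,\varphi ,$$
where each kernel integrates out its own variable. Then $\beta=(\beta_1,\dots,\beta_n)$ is a polynomial in $z$ with coefficients in $L^2(\mu;\mathbb C^n)$, and $\mathbb E_\theta G=\mathbb E[A\beta(\tau)]$. By (A1) and Fubini's theorem, $F$ is Lipschitz and $\nabla F=\beta(0)$ a.e. We claim that
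$$\|\beta(z)\|_{L^2(\mu)}^2\le32V\qquad\text{for }|z|\le1/(12\rho).\tag{7}$$

**One coordinate.** Fix such a $z$, an index $i$ and a history. Let $u$ be a bounded complex function of $y_i$ that does not depend on $\theta_i$, and put $\nu^2=\bar P_i|u-\bar P_iu|^2$.

By (A2), the $\mu_i$-mean of $P_i^zu$ differs from $\bar P_iu$ by at most $|z|\rho\nu/n$. By (A3), its standard deviation is at most $(1+2|z|)\rho\nu$. We use $|x+y|^2\le(1+1/n)|x|^2+(n+1)|y|^2$ together with
$$\rho^2\big(2|z|^2+(1+2|z|)^2\big)\le\rho^2(1+3|z|)^2\le1/4 .$$
This gives
$$\int|P_i^zu|^2\,d\mu_i\le(1+\tfrac1n)|\bar P_iu|^2+\tfrac14\nu^2\le(1+\tfrac1n)\bar P_i|u|^2-\tfrac34\nu^2.\tag{8}$$
Since $P_i'$ annihilates constants and $\bar Q_i\le2\bar P_i$, the Cauchy–Schwarz inequality gives
$$\int|P_i'u|^2\,d\mu_i\le V\,\bar Q_i|u-\bar P_iu|^2\le2V\nu^2.\tag{9}$$

**All coordinates.** Let $u_i=P_{i+1}^z\cdots P_n^z\varphi$. This function depends only on $y_1,\dots,y_i$ and $\theta_{i+1},\dots,\theta_n$, so (8) and (9) apply to it. Define
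$$h_i=\int\bar P_1\cdots\bar P_i|u_i|^2\,d\mu,\qquad\nu_i^2=\int\bar P_1\cdots\bar P_i|u_i-\bar P_iu_i|^2\,d\mu .$$
Integrating (8) gives $h_{i-1}\le(1+1/n)h_i-\frac34\nu_i^2$. As $h_n\le1$, every $h_i$ is at most $3$. Summing over $i$ then gives $\frac34\sum_i\nu_i^2\le4$.

Now $\beta_i(z)=P_1^z\cdots P_{i-1}^zP_i'u_i$. Apply (8), without its negative term, in coordinates $1,\dots,i-1$, and apply (9) in coordinate $i$. We obtain
$$\|\beta_i(z)\|_{L^2(\mu)}^2\le(1+1/n)^{i-1}\,2V\nu_i^2\le6V\nu_i^2 .$$
Summation proves (7). The case $z=0$ is the stated bound on $\nabla F$.

**Extrapolation.** Write $\beta(z)=\sum_d\beta^{(d)}z^d$. Cauchy's estimate and (7) give $\|\beta^{(d)}\|_{L^2(\mu)}\le\sqrt{32V}(12\rho)^d$. By Lemma 1 and $6\rho\le1/2$,
$$\big\|\mathbb E[A\beta(\tau)]-\beta(0)\big\|_{L^2(\mu)}\le\sqrt{32V}\sum_{d\ge L}(6\rho)^d\le2\sqrt{32V}\,(6\rho)^L.\tag{10}$$
Squaring completes the proof. $\square$

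### Proof of Proposition 1

We drop the index $i$, write $\|u\|^2=\bar Pu^2$, and take $\sigma\le\min\{1,b/2\}$. Computing the distributional derivative of $f$ on $\mathbb R$ shows that $\theta\mapsto Pu$ is absolutely continuous, with a.e. derivative
$$P'u=f(b)u(\theta+b)-f(0)u(\theta)-\int_Iu(\theta+x)f'(x)\,dx .$$

**The nominal kernel.** We have $|(\log\ell)'|\le1/\sigma$, and $f\ge c$ at points of $I$ within $\sigma$ of $\partial I$. Since $\bar p(y)=\int f(x)\ell(y-x)\,dx$, it follows that
$$\ell(y-x)\le C\sigma^{-1}\bar p(y),\quad\text{and hence}\quad\int u(\theta+x)^2\,d\mu\le C\sigma^{-1}\|u\|^2,\tag{11}$$
for every $x\in I$ within $\sigma$ of $\partial I$. As $f'/f$ is bounded,
$$\int(P'u)^2\,d\mu\le C\sigma^{-1}\|u\|^2.\tag{12}$$

At any point $t$, the smaller tail of the logistic law is at most $2\sigma\ell(t)$. Integration by parts on each side of the center therefore gives the Poincaré inequality $\operatorname{Var}_\mu h\le16\sigma^2\int(h')^2d\mu$. Thus $\operatorname{Var}_\mu(Pu)\le C\sigma\|u\|^2$.

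**Condition (A1).** Take $c_0$ small. In (4) we then have $\alpha\sum_a|k_a|\le f/2$. In (5), the last term is nonnegative by (11). Both kernels have total mass one and satisfy
$$Q\ge\tfrac12P+\alpha\sum_a\delta_{\theta+a}.$$
Hence $w=dP'/dQ$ equals $\pm f(a)/\alpha$ at the atoms and is bounded by $2\|f'/f\|_\infty$ elsewhere. It follows that $Qw=P'1=0$ and $Qw^2\le C/\alpha$.

**Condition (A2).** For (5), $\bar Q=\bar P$. For (4), the density of $\bar Q-\bar P$ is
$$\alpha\sum_a\Big(\ell(y-a)-\int k_a(x)\,\ell(y-x)\,dx\Big).$$
The function $\ell$ is analytic near the real axis, and $|\ell(t+\zeta)|\le C\ell(t)$ for real $t$ and complex $|\zeta|\le\sigma$. On $|x-a|\le\sigma/2$, the function $x\mapsto\ell(y-x)$ therefore differs from its Taylor polynomial of degree $r-1$ at $a$ by at most $C2^{-r}\ell(y-a)$.

The integral of that polynomial against $k_a$ is $\ell(y-a)$, and $\|k_a\|_1\le r^2$. By (11), the displayed density is at most $Cc_02^{-r}\bar p(y)$ in absolute value. For small $c_0$, this is at most $\bar p(y)/(12n)$.

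**Condition (A3).** For (4), Minkowski's inequality and (11) give
$$\|Qu-Pu\|_{L^2(\mu)}\le C\alpha(1+r^2)\sigma^{-1/2}\|u\|\le C\sqrt\sigma\,\|u\| .$$
For (5), $Qu$ equals $\frac12Pu+\alpha\sum_au(\theta+a)$ plus a constant. In both cases $\operatorname{Var}_\mu(Qu)\le C\sigma\|u\|^2$. Replace $u$ by $u-\bar Pu$, and choose $\sigma_0$ so that $\sqrt{C\sigma}\le\sigma^{1/4}/6\le1/12$ for $\sigma\le\sigma_0$. $\square$

### Proof of Theorem 3

**Bias.** Let $\beta(z)$ be the expression (6) with each $P_j$ in the product replaced by $P_j^z$. Then $\mathbb E_\theta\widetilde G=\mathbb E[A\beta(\tau)]$ and $\beta(0)=D$.

Regard the kernels as operators from $L^2(\bar P_j)$ to $L^2(\mu_j)$. For $|z|\le1$, their squared norms satisfy
$$\|P_j^z\|^2\le1+1/n,\qquad\|P_j'\|^2\le C/\sigma,\qquad\|P_j\|^2\le1,$$
by (8), (12) and Jensen's inequality. Applying these bounds one coordinate at a time, with norms on the right taken in $L^2(\bigotimes_j\bar P_j)$, gives
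$$\|\beta(z)\|_{L^2(\mu)}\le C\sum_i\big(\sigma^{-1/2}\|s_i\|+\|\partial_is_i\|\big)\le C\sqrt{n\mathcal E/\sigma}.$$
The argument for (10), with $\rho=1/12$, now gives the bias bound.

**Second moment.** Fix $\theta$, $\tau$ and $i\ne j$, and condition on the other coordinates. For smooth $u$ we have $P_i'u=P_i\partial_iu$. If $s$ is smooth, the conditional mean of $\chi_i\chi_j$ is therefore
$$P_iP_j\big[\partial_i\partial_j(s_is_j)-\partial_i(s_i\partial_js_j)-\partial_j(s_j\partial_is_i)+\partial_is_i\,\partial_js_j\big]=P_iP_j[\partial_js_i\,\partial_is_j].$$
The final expression remains valid for $C^1$ fields, by $C^1$ approximation on the compact rectangle $\theta+I^n$.

We have $P_i\le2P_i^\tau$. By (A2), the $\mu$-average of $\bigotimes_jP_j^\tau$ is at most $2\bigotimes_j\bar P_j$. After averaging over $\theta$, the terms with $i\ne j$ therefore sum to at most $C\mathcal E$.

The conditional mean of $\chi_i^2$, given the coordinates other than $i$, is
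$$\tau^{-1}Q_i(w_i^2s_i^2)+(1-\tau)^{-1}P_i\big((\partial_is_i)^2\big).$$
By (11) and the bounds on $w_i$, the $\mu_i$-average of the measure $w_i^2Q_i$ is at most $C(\alpha\sigma)^{-1}\bar P_i$. Altogether,
$$\int\mathbb E_\theta\Big[\Big(\sum_i\chi_i\Big)^2\,\Big|\,\tau\Big]d\mu\le\frac{C\mathcal E}{\tau\alpha\sigma}.$$
Multiply by $A^2=8L^2\tau$ and substitute $\alpha=c_0\sigma/r^2$. $\square$

### Proof of Theorem 4

**Upper bound.** Suppose first that $N\le n$, and use the estimator zero. Its error is at most $Cn$ by (1), and at most $C/\sigma$ by Theorem 1 with kernel (5).

For $N>n$, there are two estimators. The first picks $i$ uniformly, draws $Y_i$ from the normalized total variation measure of $P_i'$, and draws the other inputs nominally. It returns $\pm n\|P_i'\|_{\rm TV}\,\varphi(Y)$ in coordinate $i$, with the sign of $P_i'$ at $Y_i$, and zero elsewhere. It is unbiased, and the average of $N$ copies has error at most $Cn^2/N$.

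The second averages $N$ copies of (3), with kernel (5) and $L=\lceil2\Lambda\rceil$. By Theorem 1, its error is at most
$$\frac C\sigma\Big(\frac{nL^2}N+\sigma^{L/2}\Big)\le\frac{Cn\Lambda^2}{\sigma N},$$
because $\sigma^\Lambda\le n/(n+N)$. The better of the two proves the upper bound.

**Lower bound.** By translation, assume $\theta^0=0$, and take $\sigma_0<b$. It suffices to bound the error below for a random $\varphi$ that is independent of $\theta$.

*Step 1: a random performance.* Put
$$J(y)=\{i:0\le y_i<\sigma\},\qquad M=\big\lceil2+2n\sigma\|f\|_\infty\big\rceil .$$
Divide $\mathbb R$ into the cells $[j\eta,(j+1)\eta)$, $j\in\mathbb Z$, where $\sigma/\eta$ is a large integer. Write $[y_S]$ for the list of cells containing the coordinates $y_i$, $i\in S$, and $[y]$ for the full list.

For each $S$ with $1\le|S|\le M$ and each list $\mathbf c$ of $|S|$ cells, let $Z_{S,\mathbf c}$ be centered normal with variance $2^{-|S|}/\binom M{|S|}$. For each list $\mathbf c$ of $n$ cells, let $W_{\mathbf c}$ be standard normal. All these variables are independent. When $|J(y)|\le M$, define
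$$H(y)=W_{[y]}+\sum_{\emptyset\ne S\subset J(y)}Z_{S,[y_S]},\qquad\varphi(y)=\sin H(y).$$
Set $\varphi(y)=0$ otherwise. The variance of $H(y)$ is at most $2$.

Let $T=J(\theta)$. Each index belongs to $T$ with probability greater than $1/5$, so $|T|\ge n/10$ with probability at least $1/10$. Fix such a $\theta$. For nonempty $S\subset T$ with $|S|\le M$, abbreviate $Z_S=Z_{S,[\theta_S]}$, and let $Z$ be the vector of these variables.

*Step 2: the gradient.* Fix $i\in T$. If $y_i=\theta_i$, then
$$\mathbb E[\varphi(y)\mid Z_{\{i\}}]=\kappa(y)\sin Z_{\{i\}},$$
where $\kappa(y)=\exp\big(-\frac12\operatorname{Var}(H(y)-Z_{\{i\}})\big)\ge e^{-1}$ when $|J(y)|\le M$, and $\kappa(y)=0$ otherwise. Let $\kappa_i=\mathbb E[\kappa(X+\theta)\mid X_i=0]$. The conditional mean of $|J(X+\theta)|$ is at most $M/2$, so Markov's inequality gives $\kappa_i\ge1/(2e)$.

We claim that, with $\partial_iF$ given by (1),
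$$\mathbb E\big(\partial_iF(\theta)+f(0)\kappa_i\sin Z_{\{i\}}\big)^2\le Cn\eta.\tag{13}$$
Expand the square of each integral in (1) using two independent points $y,y'$. Outside an event of probability at most $n\eta\|f\|_\infty$, they lie in different cells in every coordinate that is not held fixed. Since $n\ge2$, they then also have different variables $W$.

On the face $X_i=0$, the only variable they can share is $Z_{\{i\}}$. The residuals $\varphi-\kappa\sin Z_{\{i\}}$ at the two points are therefore uncorrelated. In the volume term and on the face $X_i=b$, they share no variable, because $\theta_i+b\notin[0,\sigma)$. There $\varphi(y)$ and $\varphi(y')$ are independent and centered. All integrands are bounded, which proves (13).

We shall bound below the error of estimating $(\sin Z_{\{i\}})_{i\in T}$, uniformly in $\eta$. Letting $\eta\to0$ in (13) then transfers the bound to $\nabla F$, up to a constant factor.

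*Step 3: a Gaussian linear model.* Condition on the estimator's internal randomness. Reveal to it all the variables $Z_{S,\mathbf c}$ outside $Z$. When it evaluates $\varphi$ at a point $y$ with $|J(y)|\le M$, reveal $H(y)$ as well. This can only help the estimator.

Evaluations with $|J(y)|>M$, or with a list $[y]$ used before, give no new information. Each of the others amounts to observing
$$\langle v_B,Z\rangle+W,\qquad B=\{i\in T:[y_i]=[\theta_i]\},\qquad(v_B)_S=\mathbf 1\{S\subset B\}.$$
Here $W$ is a fresh standard normal variable, and $|B|\le M$ because $B\subset J(y)$.

Let $B_1,B_2,\dots$ be the at most $N$ sets that occur. Each is determined by earlier observations, so the likelihood is a product of normal densities. The posterior law of $Z$ is thus normal with precision matrix
$$\Gamma=\Sigma^{-1}+\sum_tv_{B_t}v_{B_t}^{\mathsf T},$$
where $\Sigma$ is the diagonal prior covariance. Let $m_i$ and $\lambda_i$ be the posterior mean and variance of $Z_{\{i\}}$. By the Cauchy–Schwarz inequality,
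$$1/\lambda_i\le u^{\mathsf T}\Gamma u\qquad\text{for every vector }u\text{ with }u_{\{i\}}=1.\tag{14}$$

*Step 4: a direction that is hard to observe.* Let $d=\min\{\lfloor(\Lambda-1)/2\rfloor,\lfloor\sqrt M\rfloor-1\}$. Then
$$\sigma^{-2d}\le1+N/n,\qquad\tfrac13\min\{\Lambda,\sqrt M\}\le d+1\le\sqrt M.\tag{15}$$
Define a polynomial $q$ of degree $d$ by
$$q(M\sin^2\omega)=\frac{\sin((2d+1)\omega)}{(2d+1)\sin\omega}.$$
We have $q(0)=1$. On $[0,M]$ we have $|q|\le1$ and $xq(x)^2\le M/(2d+1)^2$, so
$$(x+1)q(x)^2\le2M/(d+1)^2.\tag{16}$$

The absolute values of the coefficients of the Chebyshev polynomial of degree $2d+1$ sum to at most $(1+\sqrt2)^{2d+1}$. Hence those of $q$, as a polynomial in $x/M$, sum to at most $6^d$. (For $d=0$, $q$ is constant.) Let $\Delta$ be the forward difference with unit step. The mean value theorem gives
$$|\Delta^jq(0)|\le\max_{[0,M]}|q^{(j)}|\le12^d\,j!\,M^{-j},\qquad0\le j\le d .$$

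For $i\in T$, take $u_S=\mathbf 1\{i\in S\}\,\Delta^{|S|-1}q(0)$ in (14). Newton's interpolation formula gives
$$\langle v_B,u\rangle=\mathbf 1\{i\in B\}\,q(|B|-1).$$
The prior term satisfies
$$u^{\mathsf T}\Sigma^{-1}u\le\sum_{j=0}^d\binom nj\big(12^dj!\,M^{-j}\big)^2\,2^{j+1}\binom M{j+1}\le2M\,144^d\sum_{j=0}^d\Big(\frac{2n}M\Big)^j\le\frac{2M\sigma^{-2d}}{(d+1)^2}.$$
The last inequality uses $2n/M\le1/(\sigma\|f\|_\infty)$ and $(d+1)^2\le4^d$. It holds once $\sigma_0$ is so small that $576\big(1+1/(\sigma\|f\|_\infty)\big)\le\sigma^{-2}$ for $\sigma\le\sigma_0$.

Average (14) over $i\in T$. By (15) and (16),
$$\frac1{|T|}\sum_{i\in T}\frac1{\lambda_i}\le\frac{2M}{(d+1)^2}\Big(\sigma^{-2d}+\frac N{|T|}\Big)\le\frac{22M(1+N/n)}{(d+1)^2}.$$
Whatever points the estimator chooses, at least half of the indices $i\in T$ therefore satisfy
$$\lambda_i\ge\lambda_*:=\frac{(d+1)^2}{44M(1+N/n)} .$$

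*Step 5: the posterior error.* The prior variance of $Z_{\{i\}}$ is $1/(2M)\le1/4$. Thus $\lambda_i\le1/4$ and $\mathbb Em_i^2\le1/4$. For a normal variable $U$ with mean $m$ and variance $\lambda\le1/4$,
$$\operatorname{Var}(\sin U)\ge\frac{\operatorname{Cov}(\sin U,U)^2}\lambda=\lambda e^{-\lambda}\cos^2m\ge\frac\lambda2\cos^2m .$$
Sum over the indices with $\lambda_i\ge\lambda_*$ and use $\cos^2m\ge1-m^2$. The expected total posterior variance of $(\sin Z_{\{i\}})_{i\in T}$ is at least
$$\frac{\lambda_*}2\Big(\frac{|T|}2-\sum_{i\in T}\mathbb Em_i^2\Big)\ge\frac{\lambda_*|T|}8\ge\frac{n\lambda_*}{80}.$$
This bound does not depend on $\eta$. Average over $\theta$, apply Step 2, and use (15) to obtain
$$R(n,N,\sigma)\ge c\,n\lambda_*\ge c\,\frac n{n+N}\min\Big\{n,\frac{n\Lambda^2}M\Big\}.$$
Since $M\le C\max\{1,n\sigma\}$ and $\Lambda\ge1$, the last minimum is at least $c\min\{n,\Lambda^2/\sigma\}$. $\square$

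## REFERENCES

Arya, G., M. Schauer, F. Schäfer, and C. Rackauckas. 2022. "Automatic Differentiation of Programs with Discrete Randomness". arXiv:2210.08572.

Bourgain, J. 1986. "On High Dimensional Maximal Functions Associated to Convex Bodies". *American Journal of Mathematics* 108:1467–1476.

Cortez, M., M. Eichhorn, and C. L. Yu. 2022. "Staggered Rollout Designs Enable Causal Inference under Interference without Network Knowledge". *Advances in Neural Information Processing Systems* 35.

Glynn, P. W. 1987. "Likelihood Ratio Gradient Estimation: An Overview". *Proceedings of the 1987 Winter Simulation Conference*, 366–375.

Jie, C., and M. C. Fu. 2022. "Using Importance Sampling in Estimating Weak Derivative". arXiv:2209.13184.

Lakshtanov, E. 2026. "Unbiased Monte Carlo Greeks for Discontinuous Payoffs". arXiv:2609.06137.

Lee, W., H. Yu, and H. Yang. 2018. "Reparameterization Gradient for Non-differentiable Models". arXiv:1806.00176.

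Mohamed, S., M. Rosca, M. Figurnov, and A. Mnih. 2020. "Monte Carlo Gradient Estimation in Machine Learning". *Journal of Machine Learning Research* 21(132):1–62.

Moitra, A., and M. Saks. 2013. "A Polynomial Time Algorithm for Lossy Population Recovery". *Proceedings of the 54th IEEE Symposium on Foundations of Computer Science*.

Peng, Y., M. C. Fu, J.-Q. Hu, and B. Heidergott. 2018. "A New Unbiased Stochastic Derivative Estimator for Discontinuous Sample Performances with Structural Parameters". *Operations Research* 66:487–499.

Peng, Y., M. C. Fu, J. Hu, P. L'Ecuyer, and B. Tuffin. 2020. "Generalized Likelihood Ratio Method for Stochastic Models with Uniform Random Numbers as Inputs". Preprint.

Pflug, G. C. 1996. *Optimization of Stochastic Models: The Interface between Simulation and Optimization*. Kluwer.

Polyanskiy, Y., A. T. Suresh, and Y. Wu. 2017. "Sample Complexity of Population Recovery". *Proceedings of the 30th Conference on Learning Theory*.

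Ren, X., and M. C. Fu. 2025. "Generalizing the Generalized Likelihood Ratio Method through a Push-Out Leibniz Integration Approach". arXiv:2504.19366.

Ren, X., M. C. Fu, and P. L'Ecuyer. 2025. "Stochastic Derivative Estimation for Discontinuous Sample Performances: A Leibniz Integration Perspective". Preprint.

Riesz, M. 1914. "Eine trigonometrische Interpolationsformel und einige Ungleichungen für Polynome". *Jahresbericht der Deutschen Mathematiker-Vereinigung* 23:354–368.

Rubinstein, R. Y. 1992. "Sensitivity Analysis of Discrete Event Systems by the 'Push Out' Method". *Annals of Operations Research* 39:229–250.

Spall, J. C. 1992. "Multivariate Stochastic Approximation Using a Simultaneous Perturbation Gradient Approximation". *IEEE Transactions on Automatic Control* 37:332–341.

Spielman, D. A., and S.-H. Teng. 2004. "Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time". *Journal of the ACM* 51:385–463.

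Witsenhausen, H. S. 1975. "On Sequences of Pairs of Dependent Random Variables". *SIAM Journal on Applied Mathematics* 28:100–113.
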